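# A Short Proof of the α-min-2-p Guarantee for N-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP policy is easier to explain when it has few α-vectors. Given a finite set Γ of α-vectors, the algorithm α-min-2-p of Dujardin, Dietterich, and Chadès looks for at most N of them that lose as little value as possible at the worst belief. Its guarantee is that, for any precision p > 0, it determines the optimal loss within p in at most $|\Gamma|^N$ iterations. The original proof passes through an auxiliary min-max problem and a separate proposition on binary search. We give a proof that needs neither: precision and termination are read from the two ends of one chain of inequalities. The result concerns the published algorithm with its misprints corrected. The computed loss is attained by the best subset visited, and an example shows that the last subset visited can be much worse. For rational data, we also recover the running-time bound.

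## Introduction

Conservation managers who act on a Partially Observable Markov Decision Process (POMDP) need a policy that they can inspect, whereas solvers commonly return hundreds of α-vectors. This led Dujardin, Dietterich, and Chadès (2015; 2017) to study N-POMDPs, in which only N α-vectors are allowed. Ferrer-Mestres et al. (2021) later took up the question for models with mixed observability.

Of the three algorithms in (Dujardin, Dietterich, and Chadès 2017), hereafter DDC, two are heuristics. The third, α-min-2-p, carries the main theorem of that paper, its Proposition 3. The proof there is elementary but has several stages. A binary search is first shown to solve a clustering problem within a given precision. That result is then transferred to a second problem, defined on finitely many beliefs. Next, the optimum of the second problem is compared with the true optimum. Termination is argued separately. We know of no other published proof.

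Here we prove the theorem directly. What the binary search optimizes turns out to be irrelevant. It is enough that its lower end never passes the true optimum, and that its upper end comes with a feasible subset.

We first recall the problem and related work. We then state the algorithm, prove its guarantee and bound its running time. An example and a comparison of the two proofs close the paper.

## POMDPs, N-POMDPs and constraint generation

### POMDPs and N-POMDPs

Let $S$ be the finite state set of a POMDP, and let $B$ be the simplex of beliefs, i.e., of probability distributions on $S$. Its vertices are called *corners*. A solver supplies a finite nonempty set $\Gamma\subset\mathbb{R}^S$ of α-vectors (Smallwood and Sondik 1973), with value function
$$V(b)=\max_{\alpha\in\Gamma}\alpha\cdot b .$$
No other feature of the POMDP is used below.

**Definition 1.** *Let $N\ge1$. A* candidate *is a nonempty set $X\subseteq\Gamma$ with $|X|\le N$. Its* loss *at a belief $b$ and its* gap *are*
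$$\ell(X,b)=V(b)-\max_{\alpha\in X}\alpha\cdot b\ \ge 0,\qquad g(X)=\max_{b\in B}\ell(X,b).$$
*A belief attaining the last maximum is a* worst belief *of $X$.*

The task, which is Problem 8 of DDC, is to find a candidate of least gap (Problem 1):
$$g^*=\min_{X\text{ candidate}} g(X). \tag{1}$$

We write $M$ for the number of candidates. Each is the set of entries of some $N$-tuple, so $M\le|\Gamma|^N$.

### Constraint generation and related work

α-min-2-p keeps a finite set of beliefs, chooses a candidate that does well on them, and adds a worst belief of that candidate. This is constraint generation, as in semi-infinite programming (Blankenship and Falk 1976), center location (Chen and Chen 2009), implicit hitting sets (Chandrasekaran et al. 2011) and robust optimization (Zeng and Zhao 2013).

We borrow two standard ideas from this literature, both also present in DDC. An optimal solution satisfies all generated constraints, and the method cannot stall on a solution whose worst case is already recorded. We use the second in the form it takes in the proof of Theorem 4 of Tsang, Shehadeh, and Curtis (2023). Their method also solves the finite problems inexactly, but it uses relative tolerances and backtracking.

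## The α-min-2-p algorithm

### Statement of the algorithm

For a finite nonempty set $\Delta\subset B$ and a threshold $\epsilon$, the algorithm poses Problem 2:
$$\text{find a candidate } X \text{ such that } \ell(X,b)\le\epsilon \text{ for all } b\in\Delta. \tag{2}$$
DDC write it as a 0-1 program: select at most $N$ vectors so that, for each $b\in\Delta$, some selected $\alpha$ has $V(b)-\alpha\cdot b\le\epsilon$.

Algorithm 1 is α-min-2-p with its subroutine $FAST_\beta$ written out in lines 3–8.

**Algorithm 1** α-min-2-p(Γ, p, N)

```
 1: Δ ← the corners of B;  g_ub ← +∞
 2: repeat
 3:     X ← {α₀} for any α₀ ∈ Γ;  ε⁻ ← 0;  ε⁺ ← g(X)
 4:     while ε⁺ − ε⁻ > p/2 do
 5:         ε ← (ε⁺ + ε⁻)/2
 6:         if Problem 2 is feasible then X ← any solution;  ε⁺ ← ε
 7:         else ε⁻ ← ε
 8:     g_Δ ← any number in [ε⁻, ε⁺]
 9:     add a worst belief of X to Δ
10:     if g(X) < g_ub then g_ub ← g(X);  X_best ← X
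11: until g_ub ≤ g_Δ + p/2
12: return X_best, g_ub
```

**Remark.** Algorithm 1 relates to the printed pseudocode as follows.

- We correct three misprints, following the accompanying text of DDC. Their loss $s'$ has its sign reversed, the two branches of their binary search are interchanged, and its line 12 resets the search interval. We also keep $X$ unchanged when Problem 2 is infeasible.
- DDC take $g_\Delta$ to be the last threshold tried. Line 8 includes this choice.
- DDC return the last $X$, and their proof bounds the number $g_{ub}$. We also store the candidate that attains $g_{ub}$. This changes neither the iterations nor $g_{ub}$. The example below shows that the bound can fail for the last $X$.

### The guarantee

**Proposition 1** (Proposition 3 of DDC). *For every finite nonempty $\Gamma$, every $N\ge1$ and every $p>0$, Algorithm 1 stops after at most $M\le|\Gamma|^N$ iterations of its outer loop, and*
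$$g^*\le g(X_{best})=g_{ub}\le g^*+p.$$

*Proof.* An optimal candidate solves Problem 2 whenever $\epsilon\ge g^*$, so $\epsilon^-$ never exceeds $g^*$. By lines 3 and 6, the losses of $X$ on $\Delta$ never exceed $\epsilon^+$. The inner loop halves $\epsilon^+-\epsilon^-$ until it is at most $p/2$. Just after line 8 we therefore have
$$\max_{b\in\Delta}\ell(X,b)\;\le\;\epsilon^+\;\le\;g_\Delta+\frac p2\;\le\;\epsilon^-+p\;\le\;g^*+p. \tag{3}$$
Line 11 compares $g_{ub}$ with the middle term.

If the test succeeds, the right half of (3) gives $g_{ub}\le g^*+p$, and $g_{ub}=g(X_{best})\ge g^*$ by line 10.

If the test fails, the left half of (3) and $g(X)\ge g_{ub}$ show that $\Delta$ held no worst belief of $X$. From line 9 onward it holds one. So the test fails at most once for each candidate. It never fails for a singleton, whose loss is convex in $b$ and hence largest at a corner. There are thus at most $M-1$ failures. □

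### Complexity

DDC also state a running time. Since $\Delta$ grows at each iteration, the size of Problem 2 is not evidently polynomial in the input. Storing one number per candidate removes this difficulty.

Let $\epsilon_{ub}$ be the largest value given to $\epsilon^+$ in line 3. Then $L=\lceil\log_2(2+2\epsilon_{ub}/p)\rceil$ bounds the number of steps of each inner loop.

**Proposition 2.** *For rational $\Gamma$ and $p$, Algorithm 1 can be implemented in time $O(M^2LP)$, and hence in time $O(|\Gamma|^N L\,P\,2^{|\Gamma|})$, where $P$ is a polynomial in the input length.*

*Proof.* Keep a table of $\max_{b\in\Delta}\ell(X,b)$ for all $M$ candidates. One pass through the table solves Problem 2, and one pass updates it for a new belief. Take $g_\Delta$ to be an endpoint in line 8.

To obtain $g(X)$ and a worst belief of $X$, take the best solution of the $|\Gamma|$ linear programs
$$\max\{\alpha\cdot b-v \;:\; b\in B,\ v\ge\alpha'\cdot b\text{ for all }\alpha'\in X\},\qquad \alpha\in\Gamma .$$
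Rational linear programs can be solved exactly in polynomial time (Khachiyan 1979). These programs do not depend on $\Delta$, so all stored numbers have polynomial length.

Initialization costs $O(MP)$, and each of the at most $M$ iterations costs $O(MLP)$. Finally, $M^2\le|\Gamma|^N2^{|\Gamma|}$. □

This is the bound of DDC, whose notation for $P$ leaves the dependence on $|S|$ and on the lengths of the numbers implicit.

## An example

Take two states, $N=2$, $p=4$ and
$$\alpha_1=(24,0),\quad \alpha_2=(16,16),\quad \alpha_3=(0,24),\quad \alpha_4=(-75,25).$$
None of these vectors is dominated. We follow one possible run, with $\alpha_0=\alpha_2$, so that each binary search starts from $[0,9]$.

In the first iteration, $\{\alpha_1,\alpha_3\}$ has losses 0 and 1 at the corners. It can therefore be chosen at all three thresholds 4.5, 2.25 and 1.125. Its gap is 4, attained at $(\frac12,\frac12)$. The test fails because $4>1.125+2$.

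In the second iteration, every threshold below 4 is infeasible. Indeed, $(1,0)$ requires $\alpha_1$, $(\frac12,\frac12)$ requires $\alpha_2$, and $(0,1)$ requires $\alpha_3$ or $\alpha_4$. In particular $g^*=4$. At threshold 4.5 we may choose $\{\alpha_1,\alpha_4\}$, whose losses at these three beliefs are 0, 4 and 0. The search ends with the interval $[3.375,\,4.5]$, and the algorithm stops with $g_{ub}=4$.

The stored candidate $\{\alpha_1,\alpha_3\}$ is optimal. The last candidate $\{\alpha_1,\alpha_4\}$ loses $18-6=12>g^*+p$ at $(\frac14,\frac34)$. An implementation should therefore return $X_{best}$.

## Discussion

The proof in DDC is organized around the auxiliary optimum
$$g^*(\Delta)=\min_X\max_{b\in\Delta}\ell(X,b).$$
It needs the estimate $g_\Delta\le g^*(\Delta)+p/2$, which it obtains by adapting the analysis of another algorithm, α-min-2-fast. Comparing $\epsilon^-$ directly with $g^*$ removes the auxiliary optimum, that analysis and its adaptation. The count of candidates is the one used by DDC, but it now follows from the same chain (3) as the precision.

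The estimate on $g^*(\Delta)$ is not implicit in our proof, which remains valid when that estimate is false. Suppose that line 3 starts $\epsilon^-$ at any known lower bound on $g^*$ instead of 0. The proof of Proposition 1 applies word for word. In the example, however, starting from $\epsilon^-=4$ gives $g_\Delta\ge4$ in the first iteration, while $g^*(\Delta)+p/2=2$.

Like the original theorem, Proposition 1 measures the loss against the supplied set Γ. How close the result is to an optimal POMDP policy still depends on the solver that produced Γ.

## References

Blankenship, J. W., and Falk, J. E. 1976. Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications* 19(2):261–281.

Chandrasekaran, K.; Karp, R.; Moreno-Centeno, E.; and Vempala, S. 2011. Algorithms for implicit hitting set problems. arXiv:1102.1472.

Chen, D., and Chen, R. 2009. New relaxation-based algorithms for the optimal solution of the continuous and discrete p-center problems. *Computers & Operations Research* 36:1646–1655.

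Dujardin, Y.; Dietterich, T.; and Chadès, I. 2015. α-min: A compact approximate solver for finite-horizon POMDPs. In *Proceedings of the Twenty-Fourth International Joint Conference on Artificial Intelligence*, 2582–2588.

Dujardin, Y.; Dietterich, T.; and Chadès, I. 2017. Three new algorithms to solve N-POMDPs. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 31. doi:10.1609/aaai.v31i1.11169.

Ferrer-Mestres, J.; Dietterich, T. G.; Buffet, O.; and Chadès, I. 2021. K-N-MOMDPs: Towards interpretable solutions for adaptive management. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 35.

Khachiyan, L. G. 1979. A polynomial algorithm in linear programming. *Doklady Akademii Nauk SSSR* 244:1093–1096.

Smallwood, R. D., and Sondik, E. J. 1973. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research* 21(5):1071–1088.

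Tsang, M. Y.; Shehadeh, K. S.; and Curtis, F. E. 2023. An inexact column-and-constraint generation method to solve two-stage robust optimization problems. *Operations Research Letters* 51(1):92–98. arXiv:2207.03291.

Zeng, B., and Zhao, L. 2013. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters* 41(5):457–461.
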